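\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rmax}{rmax}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Virtuous smoothing in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the smoothing of root functions in global optimization, we ask when a concave function of $n$ variables has a close concave under-estimator of class $C^m$ that is exact on a prescribed compact set, near which the function is already $C^m$. We provide (i) a complete answer: this is always possible if and only if $n=1$, or $m=1$, or $n=2$ and $m\le4$; (ii) a construction, for all $n$ and $m$, when the only singularities are kinks, infinite slopes or infinite curvatures; and (iii) a proof that monotonicity can be retained. In particular, the two continuous derivatives that non-linear-programming solvers require can always be had in two variables, but not in three. The negative results do not use under-estimation, so we also settle, for compact sets, Ghomi's problem of optimal smoothing with no hypothesis of strict convexity.
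\end{abstract}

\section*{Introduction}

Solvers for global optimization and mixed-integer non-linear programming call local solvers that expect twice continuously differentiable functions. Natural models often fail this requirement on a small set. For the square root, D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV} repaired the failure by substituting a cubic on a short interval $[0,\delta]$. Lee and Skipper \cite{LS} extended this \emph{virtuous smoothing} to $w^p$, $0<p<1$, and related functions, and Xu, Lee and Skipper \cite{XLS} proved the two conjectures of \cite{LS}. The replacement is $C^2$, concave and increasing, it under-estimates the original function, and it is exact away from the singularity.

All of this is univariate, and it cannot simply be applied factor by factor. For the Cobb--Douglas function $\sqrt{w_1w_2}$, the product of two smoothed roots behaves like a multiple of $w_1w_2$ near the origin, so concavity is lost. Smoothings by convolution or infimal convolution (see \cite{SG} for optimal ones) keep concavity but in general give up exactness. So it is natural to ask whether virtuous smoothings exist in several variables.

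Without under-estimation, this is the \emph{problem of optimal smoothing} of Ghomi \cite{G02}: smooth a convex function without changing it on a closed set $A$ where it is already smooth. Ghomi solved it when the Hessian is positive definite on the boundary of $A$ (see also Yan \cite{Yan}), and he treated polytopes in \cite{G04}. Azagra and Mudarra solved it for compact convex $A$ \cite{AM19}, and they developed the extension theory for one derivative \cite{AM17}. The known results for two or more derivatives leave out important cases. Norms, and production functions with constant returns to scale, have singular Hessians everywhere, and the set on which we want exactness is seldom convex.

We determine exactly when $C^m$ smoothing in $n$ variables is always possible:
\begin{center}
\begin{tabular}{c|ccc}
 & $m=1$ & $m=2,3,4$ & $5\le m\le\infty$\\ \hline
$n=1$ & yes & yes & yes\\
$n=2$ & yes & \textbf{yes} & \textbf{no}\\
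$n\ge3$ & yes & \textbf{no} & \textbf{no}
\end{tabular}
\end{center}
The first row and column are elementary or essentially known. The bold entries are our main results.

The same thresholds occur for Minkowski sums of smooth convex bodies. Boman \cite{Boman} showed that in the plane the sum preserves $C^m$ for $m\le4$ and no further, and examples going back to Kiselman \cite{Kis} show that $C^2$ fails in higher dimensions; see \cite{BJ}. Those results concern one particular construction. Our negative results must exclude every convex function, and our positive result must join the new function smoothly to the old one. Our proofs do not use \cite{Boman,Kis}. We do borrow the regularized maximum (see \cite{Dem}), whose use with affine functions for convex approximation we know from Azagra \cite{Az}, as well as Glaeser's inequality \cite{Gl} and the idea of slowly varying scales from Fefferman and Phong \cite{FP}.

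In \S\ref{sec:general}, we state the main theorem, identify the set on which a smoothing has no freedom, and remove all singularities outside it. In \S\ref{sec:plane}, we treat two variables, leaving the estimates for $m=3,4$ to the Appendix. In \S\ref{sec:no}, we give the two counterexamples. In \S\ref{sec:end}, we discuss limitations and further work.

\section{General smoothing via caps}\label{sec:general}

\subsection{The problem and its answer}

Changing signs, we work with convex functions from now on. Let $D\subset\R^n$ be compact and convex, let $A\subset\inte D$ be non-empty and compact, and let $m\in\{1,2,\dots,\infty\}$. We are given a continuous convex $f:D\to\R$ that is $C^m$ near $A$. Throughout, ``near'' means ``on a neighborhood of''. At a point of $\partial D$, being $C^m$ means having a local $C^m$ extension.

A \emph{virtuous $C^m$ smoothing} of $(f,A)$, with tolerance $\eps>0$, is a convex $C^m$ function $g$ on $D$ with
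\[
g=f\ \text{ near }A,\qquad f\le g<f+\eps\ \text{ on }D .
\]
We call $(f,A)$ \emph{$C^m$-smoothable} if such a $g$ exists for every $\eps>0$.

\begin{thm}\label{thm:main}
Every such pair $(f,A)$ in $n$ variables is $C^m$-smoothable if and only if
\[
n=1,\qquad\text{or}\qquad m=1,\qquad\text{or}\qquad n=2\ \text{ and }\ m\le4 .
\]
In all other cases there is a convex $f$, of class $C^\infty$ near a union $A$ of two small balls, such that no convex $C^m$ function on $D$ agrees with $f$ on $A$.
\end{thm}

The positive statements are Corollary~\ref{cor:easy}(c), Proposition~\ref{prop:one} and Theorem~\ref{thm:plane}. The negative ones follow from Theorems~\ref{thm:five} and~\ref{thm:three} by adding variables on which $f$ does not depend.

\subsection{Construction of the smoothing}

Define the \emph{rigid set}
\[
R:=\bigcup_{p\in\R^n}\conv\{a\in A:\nabla f(a)=p\}.
\]
It lies in $\inte D$, and it is compact by Carath\'eodory's theorem.

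\begin{lem}\label{lem:rigid}
Let $g$ be convex and equal to $f$ near $A$. At each point of $R$, both functions are differentiable, with the same value and gradient.
\end{lem}

\begin{proof}
Let $x=\sum\lambda_ia_i$ be a convex combination, with positive weights, of points of $A$ having the same gradient. They have the same tangent plane $P$. Then $P(x)\le g(x)\le\sum\lambda_ig(a_i)=P(x)$. Any plane supporting $g$ at $x$ must touch $g$ at each $a_i$, so it is $P$. The same holds for $f$.
\end{proof}

Let $\xi_1,\xi_2,\dots$ be independent random variables with a common smooth even density supported in $[-\frac14,\frac14]$. Given \emph{widths} $e_j>0$, put
\[
\rmax(z_0;z_1,\dots,z_N):=\mathbb E\max\{z_0,\ z_1+e_1\xi_1,\dots,z_N+e_N\xi_N\}.
\]
This function is $C^\infty$, convex, non-decreasing and at least $z_0$. It commutes with adding a constant to all arguments, so its partial derivatives are convex weights. We may delete $z_j$ where $z_j+e_j/4\le z_0$, and we may delete $z_0$ where $z_j-e_j/4\ge z_0$ for some $j$.

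\begin{lem}\label{lem:cap}
Let $K\subset D\setminus R$ be compact, and let $\eps>0$. There is a continuous convex $g$, with $g=f$ near $A$ and $f\le g<f+\eps$, that is $C^\infty$ near $K$ and is $C^m$ wherever $f$ is.
\end{lem}

\begin{proof}
A \emph{cap at $x$} is an affine $\ell$ with $\ell(x)>f(x)$, $\ell<f$ on $A$, and $\ell<f+\eps$ on $D$. We show that each $x\notin R$ has one.

Let $f^+(x)$ be the least value of $\sum\lambda_if(a_i)$ over convex combinations $x=\sum\lambda_ia_i$ of points of $A$, or $+\infty$ if there are none. This is a closed convex function, at least $f$, and equal to $f$ on $A$. If $f^+(x)=f(x)$, then a supporting plane at $x$ touches $f$ at all points of an optimal combination, and $x\in R$. So for $x\notin R$ there is an affine $\ell_0$ with $\ell_0(x)>f(x)$ and $\ell_0\le f$ on $A$. For small $\theta>0$, the continuous convex function $(1-\theta)f+\theta\max\{f,\ell_0\}$ is below $f+\eps$, equals $f$ on $A$, and exceeds $f$ at $x$. A suitable strict affine minorant of it is a cap at $x$.

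Choose caps $\ell_1,\dots,\ell_N$ such that the sets $\{\ell_j>f\}$ cover $K$, and take $g:=\rmax(f;\ell_1,\dots,\ell_N)$ with small widths.
\end{proof}

Taking for $K$ the complement of a small open neighborhood of $R$, we get the following.

\begin{thm}\label{thm:rigid}
For all $n$ and $m$, if $f$ is $C^m$ near $R$, then $(f,A)$ is $C^m$-smoothable.
\end{thm}

Write $S(f)$ for the closed set of points near which $f$ is not $C^m$.

\begin{cor}\label{cor:easy}
The pair $(f,A)$ is $C^m$-smoothable in each of these cases:
\begin{itemize}
\item[(a)] $m\ge2$, and at each $x\in S(f)\cap\inte D$, the quotient $(f(x+z)+f(x-z)-2f(x))/|z|^2$ is unbounded as $z\to0$;
\item[(b)] $A$ is convex, or $f$ is strictly convex, or $m\ge2$ and $D^2f$ is positive definite on $\partial A$;
\item[(c)] $n=1$.
\end{itemize}
\end{cor}

\begin{proof}
(a) At $x=\sum\lambda_ia_i\in R$, the quotient is at most the $\lambda$-average of the quotients at the $a_i$, so it is bounded. Hence $R\cap S(f)=\emptyset$. (b) A point of $R\setminus A$ would lie in $\conv A$, and it would be joined to $\partial A$ by a segment on which $f$ is affine. So $R=A$. (c) Here $f$ is affine near each point of $R\setminus A$.
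\end{proof}

\begin{exa}
Part (a) puts no condition on $\partial D$, so it applies with $m=\infty$ to the negatives of concave Cobb--Douglas and CES production functions on a box. It also applies to piecewise-linear convex functions, and to the sums of Euclidean norms $\sum_i\|B_ix-b_i\|$ of Steiner and location problems, because these are non-differentiable at each of their singular points. In each case, $A$ can be any compact set of interior points of smoothness. \hfill$\diamondsuit$
\end{exa}

\subsection{Monotonicity, and one derivative}

\begin{prop}\label{prop:mono}
Let $\Gamma$ be a closed convex set containing all subgradients of $f$ on $\inte D$, with $\nabla f(A)\subset\inte\Gamma$. If $(f,A)$ is $C^m$-smoothable, then the smoothings can be chosen with $\nabla g\in\Gamma$ on $D$.
\end{prop}

\begin{proof}
First, caps can be chosen with gradient in $\Gamma$. Given $x\notin R$, take supporting planes $P_i$ at interior points that tend to $x$ along a segment. Then $P_i(x)\to f(x)$. If $\min_A(f-P_i)\not\to0$, then $P_i+e$ is a cap at $x$ for a small $e>0$ and a suitable $i$. Otherwise the gradients of the $P_i$ are bounded, and a subsequence converges to the tangent plane $P$ at a point of $A$, with $P(x)=f(x)$. For any cap $\ell$ at $x$ and small $\theta>0$, we can then use $(1-\theta)P+\theta\ell$. So the smoothing in Theorem~\ref{thm:rigid} can be given gradients in $\Gamma$.

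Now let $g$ be any smoothing. Let $g_1$ be the supremum of $f$ and of the tangent planes of $g$ at the points of a small compact neighborhood of $R$. Then $f\le g_1\le g$, and $g_1=g$ near $R$. Since $\nabla g(R)=\nabla f(A)$, the subgradients of $g_1$ on $\inte D$ lie in $\Gamma$. Apply the first paragraph to $g_1$.
\end{proof}

Taking an orthant for $\Gamma$, we see that a non-decreasing concave function, with positive partial derivatives on $A$, has non-decreasing smoothings whenever it is smoothable.

For completeness, we include the case $m=1$; compare \cite{AM17}.

\begin{prop}\label{prop:one}
Every pair is $C^1$-smoothable. If $f$ is $C^2$ near $A$, the smoothings can be chosen in $C^{1,1}$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:cap} with $K=\partial D$, we may assume that $f$ is Lipschitz. Extend it convexly to $\R^n$ and add $\operatorname{dist}(\cdot,D)^2$. A partition of unity gives a $C^1$ (respectively $C^2$) function $\psi$ with $f\le\psi<f+\eps$ and $\psi=f$ near $A$. Its convex envelope lies between $f$ and $\psi$. By \cite{KK}, the convex envelope of a $C^1$ (respectively locally $C^{1,1}$) function that tends to $+\infty$ at infinity is of the same class.
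\end{proof}

\section{Smoothing in the plane}\label{sec:plane}

It remains to deal with singularities in $R$. These lie on segments along which $f$ is affine and may not be changed. Such segments can accumulate, for example on a Cantor set of them.

\subsection{Across a strip}

\begin{prop}\label{prop:strip}
Let $m\in\{2,3,4\}$ and $0<t_1<1<t^*$. Let $f(t,y)$ be convex on $(-t^*,t^*)\times\R$ and $C^m$ near $\{|t|\ge t_1\}$. Suppose that for large $|y|$ it equals a strictly convex quadratic function of $y$. Then there is a convex $C^m$ function $g\ge f$ on this strip with $g=f$ for $|t|\ge1$.
\end{prop}

We use the partial conjugate
\[
u(t,\eta):=\max_y\{\eta y-f(t,y)\},
\]
which is concave in $t$ and convex in the \emph{slope} $\eta$. For large $|\eta|$ it does not depend on $t$, so the differences $u(t,\cdot)-u(t',\cdot)$ are uniformly Lipschitz. For $|t|\ge t_1$, let $h(t,\eta)$ be the value of $f_{yy}(t,y)$ at any $y$ with $f_y(t,y)=\eta$. This is well defined and continuous, and $u_{\eta\eta}=1/h$ where $h>0$.

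Fix $t_2\in(t_1,1)$ and a smooth probability density $\phi$ with compact support in $(t_1,t_2)$. For $t_1<a<t_2$, obtain $u_a(\cdot,\eta)$ from $u(\cdot,\eta)$ by replacing its graph over $[-a,a]$ with the chord. Then $u_a\le u$, and $u_a$ is again concave in $t$ and convex in $\eta$.

\begin{proof}[Proof of Proposition~\ref{prop:strip} for $m=2$]
Put
\[
F_a(t,y):=\max_\eta\{\eta y-u_a(t,\eta)\},\qquad g:=\int F_a\,\phi(a)\,da .
\]
Each $F_a$ is convex, is at least $f$, and equals $f$ for $|t|\ge a$. So we need only show that $g$ is $C^2$.

For $|t|\le a$, the function $u_a(t,\cdot)$ is strictly convex. So the maximizer $\eta$ is unique, and it is continuous in $(a,t,y)$. For $|t|<a$,
\[
\nabla F_a=\Bigl(\frac{u(-a,\eta)-u(a,\eta)}{2a},\ \eta\Bigr).
\]
Let $\lambda:=(a+t)/(2a)$ and $h_\pm:=h(\pm a,\eta)$. If both $h_\pm$ are positive, then the implicit function theorem gives
\[
D^2F_a=H\,(dy-\nu\,dt)^2,\qquad \frac1H=\frac\lambda{h_+}+\frac{1-\lambda}{h_-},\qquad \nu=\frac{u_\eta(a,\eta)-u_\eta(-a,\eta)}{2a},
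\]
and $\nu$ is bounded. Suppose instead that one of $h_\pm$ vanishes. Then the modulus of strong convexity of $u_a(t,\cdot)$ on shrinking intervals about $\eta$ tends to infinity, uniformly for nearby $t$. Since the subdifferential of $u_a(t,\cdot)$ at $\eta$ moves with bounded speed in $t$, the maximizer has derivative zero in $(t,y)$, and $D^2F_a=0$. Now $H\le\min\{h_+/\lambda,\,h_-/(1-\lambda)\}$ and $H\le\max h_\pm$. So $D^2F_a$ is continuous on $|t|<a$, and it is bounded independently of $a$.

Across $t=\pm a$, the derivative $\partial_yF_a$ is continuous, while $\partial_tF_a$ jumps by a continuous function $J(\pm a,y)$. Hence the distributional Hessian of $g$ is
\[
\int D^2F_a(t,y)\,\phi(a)\,da+\phi(|t|)\,J(t,y)\,dt^2 ,
\]
with the pointwise Hessian under the integral. At a given point, the integrand is continuous in $(t,y)$ for every $a\ne|t|$. By dominated convergence, the whole expression is continuous.
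\end{proof}

The cases $m=3,4$ are proved in the Appendix.

\subsection{From strips to the plane}

\begin{thm}\label{thm:plane}
For $n=2$ and $m\in\{2,3,4\}$, every pair $(f,A)$ is $C^m$-smoothable.
\end{thm}

\begin{proof}
Call a continuous convex $g$ \emph{admissible} if $f\le g<f+\eps$, $g=f$ near $A$, and $S(g)\subset S(f)$. We claim that each $x_0\in R$ has a neighborhood $N$ such that, for every admissible $g$, there is an admissible $g'$ with $S(g')\subset S(g)\setminus(N\cap R)$. Finitely many applications of the claim give an admissible function that is $C^m$ near $R$, and Theorem~\ref{thm:rigid} finishes the proof. We may assume that $x_0\in S(f)$.

\emph{Coordinates.} Call a segment a \emph{bridge} if its ends are in $A$ and $f$ is affine on it. Each point of $R\setminus A$ lies on a bridge, or else inside a triangle in $R$ on which $f$ is affine. So $x_0$ lies on a bridge $[a,b]$, and we may assume that $(a,b)\cap A=\emptyset$. Subtract the tangent plane, so that $f\ge0$ and $f=0$ on $[a,b]$. Choose affine coordinates $(t,y)$ in which $a=-b$ lies on the $t$-axis and, for some $0<t_1<1<t^*$ and $r_0>0$, the following hold:
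\begin{itemize}
\item $[-t^*,t^*]\times\{0\}\subset(a,b)$, and $|t|<t_1$ at $x_0$;
\item $Q:=[-t^*,t^*]\times[-3r_0,3r_0]$ lies in $(\inte D)\setminus A$;
\item $f$ is $C^m$ near $Q\cap\{|t|\ge t_1\}$.
\end{itemize}
Since $x_0\in S(f)$, the function $f$ cannot have zeros on both sides of the axis.

For small $r<\min\{\eps,r_0\}$, every bridge that meets $[-1,1]\times[-r,r]$ crosses both lines $t=\pm1$ within $|y|<r_0$. Indeed, a limit of such bridges as $r\to0$ is a bridge with a relative interior point on $[-1,1]\times\{0\}$. Then $f$ vanishes on it, so it lies on the axis and contains $[a,b]$. Fix such an $r$.

\emph{The replacement.} Given an admissible $g$, put $\hat g:=\rmax(g;q)$ on $Q$, where $q$ is a large multiple of $y^2-4r_0^2$. Then $\hat g=g$ for $|y|\le r_0$, and $\hat g=q$ near $|y|=3r_0$. Extend $\hat g$ by $q$, and let $G$ be the function that Proposition~\ref{prop:strip} gives for $\hat g$. Let $\hat u$ and $V$ be the partial conjugates of $\hat g$ and $G$. For $I=[\eta_-,\eta_+]$, with $-1<\eta_-<0<\eta_+<1$, define the convex function
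\[
G_I(t,y):=\max_{\eta\in I}\{\eta y-V(t,\eta)\}\le G(t,y).
\]
Since $G=0$ on the axis, we have $V\ge0$, and so $G_I\le\max\{\eta_-y,\eta_+y\}$.

We choose $\eta_+$ and $y_+\in(0,r]$ so that $G_I\le g$ near $[-1,1]\times\{y_+\}$. If $g>0$ on $[-1,1]\times\{r\}$, take $y_+=r$ and any sufficiently small $\eta_+$. Otherwise $g$ vanishes on a triangle with base $[a,b]$. Then $g$, and hence $G$, vanishes on $[-1,1]\times[0,2y_+]$ for a small $y_+$, and any $\eta_+$ will do. Choose $\eta_-$ and $y_-$ likewise. Let $\mathcal R$ be the closed set of slopes for which $\hat u(\cdot,\eta)$ is affine on $[-1,1]$. Its boundary is nowhere dense, so we may also require $\eta_\pm\notin\partial\mathcal R$. Put $B:=[-1,1]\times[y_-,y_+]$.

If $f>0$ on $[-1,1]\times\{r\}$, then $y_+=r$, and we can keep $\eta_+$ above a positive number independent of $g$. If not, then $f$ vanishes on the upper half of a neighborhood of $x_0$, and $f_y\le0$ at nearby points of $R$. The lower side is similar. So there is a neighborhood $N$ of $x_0$, independent of $g$, with
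\[
N\cap S(f)\subset B,\qquad f_y\in\inte I\ \text{ on }N\cap R .
\]

Let $\tilde g:=\max\{g,G_I\}$ near $B$, and $\tilde g:=g$ off $B$. These definitions agree, because $G=g$ for $|t|\ge1$, $|y|\le r_0$. The function $\tilde g$ is convex, equals $f$ near $A$, and satisfies $f\le\tilde g<f+\eps$.

\emph{Its singularities.} Let $x\in R\cap B$. If $x$ is inside one of the triangles above, then $\tilde g$ is affine near $x$ by Lemma~\ref{lem:rigid}. Otherwise $x$ lies on a bridge that crosses $t=\pm1$. Then $\eta:=f_y(x)\in\mathcal R$, and $G$ has the same value and gradient as $g$ at $x$. There are three cases.
\begin{itemize}
\item If $\eta\in\inte I$, then $\tilde g=G$ near $x$.
\item If $\eta\notin I$, then $G_I(x)<g(x)$, so $\tilde g=g$ near $x$.
\item If $\eta=\eta_\pm$, then $\eta\in\inte\mathcal R$. For slopes in $\mathcal R$ we have $V=\hat u$, because $V\le\hat u$ is concave in $t$, with equality at $t=\pm1$. So $G=g$ near $x$, and $\tilde g=G$ there.
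\end{itemize}
Thus $\tilde g$ is $C^m$ near $N\cap R$, and $S(\tilde g)\subset S(g)\cup K$ for a compact $K\subset B\setminus R$. Applying Lemma~\ref{lem:cap} to $\tilde g$ and $K$, with a small tolerance, gives $g'$.
\end{proof}

\section{Obstructions}\label{sec:no}

Both counterexamples place a sequence of local models at the levels $z_k:=2^{-k}$, $k\ge1$. The intervals $J_k:=(\frac34z_k,\frac54z_k)$ are disjoint. Fix $\chi_k\in C_c^\infty(J_k)$ with $0\le\chi_k\le1$ and $\chi_k=1$ near $z_k$. Let $K_k$ be the closure of $\{0<\chi_k<1\}$. The following function absorbs the errors caused by these cut-offs.

\begin{lem}\label{lem:back}
There is a convex $C^\infty$ function $b(t,z)$ on $[-2,2]\times\R$ that equals an affine function $b_k$ near each line $z=z_k$ and has positive definite Hessian where $z\in K_k$.
\end{lem}

\begin{proof}
Take $\beta\in C_c^\infty(J_k\setminus\{z_k\})$ positive on $K_k$. Take a convex $\psi$ with $\psi''\in C_c^\infty(J_k\setminus\{z_k\})$ large on the support of $\beta$. The Hessian of $t^2\beta(z)^2+\psi(z)$ is
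\[
2(\beta\,dt+2t\beta'\,dz)^2+\bigl(\psi''+t^2(2\beta\beta''-6\beta'^2)\bigr)dz^2 .
\]
It is positive semidefinite everywhere, and definite for $z\in K_k$. Sum these functions over $k$ with rapidly decreasing positive weights.
\end{proof}

\subsection{Five derivatives in two variables}

At small scales, a function with more than four derivatives is close to a quartic. We give a convex function whose sections near $t=\pm1$ are quartics, but for which no convex replacement has a quartic section at $t=0$.

\begin{thm}\label{thm:five}
There is a convex $f$ on $[-2,2]\times[-1,1]$, of class $C^\infty$ near the lines $t=\pm1$, such that no convex function that agrees with $f$ near the two points $(\pm1,0)$ is of class $C^{4,\alpha}$, for any $\alpha\in(0,1]$.
\end{thm}

\begin{proof}
There is a $\delta>0$ such that no polynomial $p$ of degree at most four satisfies
\begin{equation}\label{eq:quartic}
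|p(s)+16s|\le8(s+1)^4+2\delta,\qquad |p(s)-16s|\le8(s-1)^4+2\delta\qquad(|s|\le2).
\end{equation}
Otherwise, by compactness, there would be one for $\delta=0$. It would satisfy $p=-16s+c(s+1)^4=16s+c'(s-1)^4$. The two leading coefficients give $c=c'=0$, which is absurd.

Define the convex functions
\[
\Phi(t,s):=\frac{8(s+1)^4}{(t+3)^3}-(8+\delta)t-16s,\qquad\Psi(t,s):=\Phi(-t,-s),\qquad F:=\max\{\Phi,\Psi\}.
\]
With $r=s+1$, we have $(\Psi-\Phi)(1,s)=r^2(\frac78r^2-8r+24)+2\delta$. This quartic is positive, with positive leading coefficient. So for $t$ near $1$ we have $F=\Psi$ for all $s$. By symmetry, $F=\Phi$ for $t$ near $-1$.

Let $G$ be convex and equal to $F$ near $\{\pm1\}\times[-5,5]$. The tangent plane at $(-1,-1)$ and midpoint convexity give, for $|s|\le2$,
\[
-16s\le G(0,s)\le\tfrac12G(-1,2s+1)+\tfrac12G(1,-1)=-16s+8(s+1)^4+\delta .
\]
Symmetrically, $16s\le G(0,s)\le16s+8(s-1)^4+\delta$. By \eqref{eq:quartic}, $G(0,\cdot)$ is not within $\delta$ of any polynomial of degree at most four on $[-2,2]$.

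Now put
\[
f(t,z):=b(t,z)+\sum_k\eps_k\,\chi_k(z)\,\sigma_k^4\,F\Bigl(t,\frac{z-z_k}{\sigma_k}\Bigr).
\]
The functions $\sigma^4\Phi(t,(z-z_k)/\sigma)$ and $\sigma^4\Psi(t,(z-z_k)/\sigma)$ are polynomial in $\sigma$, so they are bounded in every $C^j$ norm, uniformly for $0<\sigma\le1$. Choose $\eps_k\in(0,\frac12)$ so small that, for all such $\sigma$, the product of either with $\eps_k\chi_k$ has $C^k$ norm at most $2^{-k}$, and adding this product to $b$ leaves the Hessian definite for $z\in K_k$. Then every partial sum is locally convex, so $f$ is convex. Also, $f$ is $C^\infty$ near $t=\pm1$. Finally, choose $\sigma_k\le\eps_k^k$ so small that $\chi_k=1$ and $b=b_k$ for $|z-z_k|\le6\sigma_k$.

Suppose that $g\in C^{4,\alpha}$ is convex and agrees with $f$ near $(\pm1,0)$. For large $k$, the function
\[
G(t,s):=\eps_k^{-1}\sigma_k^{-4}\,(g-b_k)(t,z_k+\sigma_ks)
\]
is as above. By Taylor's theorem, $G(0,\cdot)$ is within $C\sigma_k^\alpha/\eps_k\to0$ of a polynomial of degree at most four on $[-2,2]$, a contradiction.
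\end{proof}

\subsection{Two derivatives in three variables}

Along a segment of $R$, the inverse of the transversal Hessian of a smoothing is a concave matrix function. We arrange two sequences of segments that impose incompatible conditions on their common limit.

\begin{thm}\label{thm:three}
There is a convex $C^{1,1}$ function $f(t,y,z)$ on a box in $\R^3$, of class $C^\infty$ outside a single segment strictly between the interior points $(\pm1,0,0)$, such that no convex $C^2$ function agrees with $f$ near these two points.
\end{thm}

\begin{proof}
\emph{The models.} Let $\ell_\pm(t):=2\mp t$. Near $t=\pm1$, put
\[
p(t):=C_0-\tfrac7{10}(|t|-1)-10(|t|-1)^2 .
\]
There $p+1/\ell_+$ has negative second derivative. Its slopes at $-1$ and $1$ are $\frac{73}{90}$ and $\frac3{10}$, and the slope of its chord is $\frac13$, which lies strictly between. So for a small $\delta>0$, we can extend $p$ from $1-\delta\le|t|\le1+\delta$ to a $C^\infty$ function on $[-1-\delta,1+\delta]$ with $(p+1/\ell_+)''<0$. Take $C_0$ so large that $p>2$, and put $p_\pm(t):=p(\pm t)$. Then $p_\pm+1/\ell_\pm$ is concave, $p_\pm''<0$, and $p_+=p_-$ for $|t|\ge1-\delta$.

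On $D:=[-1-\delta,1+\delta]\times[-1,1]^2$, let $W_\pm:=p_\pm(t)-z^2$ and $Q_\pm:=y^2/W_\pm$. Dropping subscripts,
\begin{equation}\label{eq:N}
D^2Q=\frac2W\Bigl(dy-y\frac{dW}W\Bigr)^2-\frac{y^2}{W^2}D^2W\ \ge\ c\,\mathcal N,\qquad\mathcal N:=dy^2+y^2(dt^2+dz^2),
\end{equation}
for some $c>0$. From now on, the sign $\pm$ at level $k$ is that of $(-1)^k$. With $Y:=(y,\eps_k(z-z_k))$, define
\[
C_k:=Y^{\top}P_\pm^{-1}Y=\max_{\xi\in\R^2}\{2\xi\cdot Y-\xi^\top P_\pm\xi\},\qquad
P_\pm:=\begin{pmatrix}W_\pm+1/\ell_\pm&1\\1&\ell_\pm\end{pmatrix}.
\]
The function $C_k$ is convex, because $\xi^\top P_\pm\xi$ is concave in $(t,z)$. As $\eps_k\to0$, it tends to $Q_\pm$ in every $C^j$ norm.

\emph{The function.} Given $\nu_k\in(0,2^{-k})$, take a smooth $\lambda_k(y)\in[0,1]$, equal to $1$ near $0$ and supported in $|y|\le\nu_k$, with $|y\lambda_k'|+|y^2\lambda_k''|\le\nu_k$. A slowly varying function of $\log|y|$ will do. Put
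\[
f_0:=Q_++b+\sum_k\chi_k(z)\lambda_k(y)(Q_\pm-Q_+),\qquad f:=f_0+\sum_k\chi_k(z)(C_k-Q_\pm).
\]
For $z\in J_k$, the Hessian of $f_0$ is $D^2b$, plus a convex combination of $D^2Q_+$ and $D^2Q_\pm$, plus an error involving derivatives of $\chi_k\lambda_k$. Since $Q_\pm-Q_+$ is $y^2$ times a smooth function, the error is $O(\nu_k)$ for fixed $k$. For $z\notin K_k$, it also lies between $-C\nu_k\mathcal N$ and $C\nu_k\mathcal N$. By \eqref{eq:N} and Lemma~\ref{lem:back}, we can choose $\nu_k$ so that the error has norm at most $1$ and $D^2f_0\ge0$, with $D^2f_0$ definite if $y\neq0$ or $z\in K_k$.

Where $\chi_k=1$ and $y$ is near $0$, we have $f=b+C_k$, which is convex. The rest of the support of $\chi_k$ in $D$ lies in a compact set on which $D^2f_0$ is definite. So for sufficiently small $\eps_k>0$, the function $f$ is convex and its second series converges in $C^\infty$. The series in $f_0$ is locally finite off the segment $\{|t|\le1-\delta,\ y=z=0\}$. Thus $f$ is $C^\infty$ with bounded Hessian off this segment, and hence is $C^{1,1}$.

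\emph{The obstruction.} Suppose that $g$ is convex and $C^2$ and agrees with $f$ near $(\pm1,0,0)$. We work on a fixed $t$-interval slightly larger than $[-1,1]$, with $k$ large. The function $g-b_k$ vanishes to first order near both ends of the segment $\{y=0,\ z=z_k\}$, and so along all of it. Hence
\[
\lim_{s\to0}s^{-2}(g-b_k)(t,\,sY_1,\,z_k+sY_2/\eps_k)=Y^\top H(t)Y
\]
is convex in $(t,Y)$, and $H_{11}(t)=\frac12g_{yy}(t,0,z_k)$. For each $\xi$, the function $\sup_Y\{2\xi\cdot Y-Y^\top H(t)Y\}$ is concave in $t$. It is finite near $\pm1$, and so everywhere. Thus $P:=H^{-1}$ exists, $\xi^\top P(t)\xi$ is concave, and $P(t)=P_\pm(t,z_k)$ near $t=\pm1$.

The concave function $P_{22}$ equals the affine function $\ell_\pm$ near both ends, so $P_{22}=\ell_\pm$. Taking $\xi=(s,1)$, we find that $s^2P_{11}+2sP_{12}$ is concave for all $s$. Letting $s\to0$ from both sides shows that $P_{12}$ is affine, so $P_{12}=1$. Therefore
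\[
\pi_k(t):=\frac2{g_{yy}(t,0,z_k)}=P_{11}(t)-\frac1{\ell_\pm(t)} .
\]
The $\pi_k$ are positive and concave, and they equal $p-z_k^2$ near $\pm1$, so they are uniformly bounded. By continuity of $g_{yy}$, they converge to $\pi:=2/g_{yy}(\cdot,0,0)$. Using even and odd $k$, we see that $\pi$, $\pi+1/\ell_+$ and $\pi+1/\ell_-$ are all concave. The last two give
\[
\pi'(0^+)+\tfrac14\ge p'(1)+1=\tfrac3{10},\qquad \pi'(0^-)-\tfrac14\le p'(-1)-1=-\tfrac3{10}.
\]
So $\pi'(0^-)<0<\pi'(0^+)$, which contradicts the concavity of $\pi$.
\end{proof}

\section{Limitations and further work}\label{sec:end}

\subsection{Exactness at the origin}
The cubic of \cite{LS} also satisfies $g(0)=f(0)$. We omitted this requirement because it already fails for the concave function $\sqrt{w_1w_2}$ on $[0,1]^2$. A differentiable concave under-estimator that vanishes at $0$ has non-positive partial derivatives there, so it is non-positive on the whole square.

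\subsection{Further work}
By Corollary~\ref{cor:easy}(a), the singularities that modelers usually meet can be removed in every dimension, with a finite formula in $f$ and affine functions. We have not bounded the number of caps or the size of the derivatives, and both matter in practice. The obstructions come from milder singularities. Our examples have infinitely many pieces, and we leave open whether the thresholds change for semialgebraic or factorable functions.

\section*{Appendix}

We prove Proposition~\ref{prop:strip} for $m\in\{3,4\}$, keeping the notation $u,u_a,h,\phi,t_1,t_2$. We first average the $u_a$ to get a convex function $F$. At each slope, either $F$ is already smooth with suitable bounds, or there is room to cover it with caps. That room may lie too near $t=\pm1$, so a first round of caps moves it inward, and a second round does the smoothing.

Fix $t_2<t_3<t_4<T_0<1$, and put $T_k:=1-2^{-k}(1-T_0)$ and $T_\infty:=1$. Let $E:=\{t_1\le|t|\le1\}$. The letters $c,C$ denote positive constants that may depend on $f$, $\phi$ and these fixed numbers, but not on $k$ or on the point or slope considered.

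\subsection*{The averaged function}

Put $v:=\int u_a\phi(a)\,da$ and $F(t,y):=\max_\eta\{\eta y-v(t,\eta)\}$. Then $F\ge f$ is convex, and $F=f$ near $\{|t|\ge t_2\}$. For $|t|\le t_2$,
\begin{equation}\label{eq:v}
v(t,\eta)=u(t,\eta)\int_0^{|t|}\phi+\int_{|t|}^{t_2}\frac{(a+t)u(a,\eta)+(a-t)u(-a,\eta)}{2a}\,\phi(a)\,da .
\end{equation}
So $v(t,\cdot)$ is an average of the strictly convex functions $u(t',\cdot)$, $t_1\le|t'|\le t_2$. Hence $\eta(x):=F_y(x)$ exists and is continuous; we call it the \emph{slope of $x$}. Define
\[
M_k(\eta):=2u(0,\eta)-u(T_k,\eta)-u(-T_k,\eta),\qquad \tau(\eta):=\frac{u(-T_0,\eta)-u(T_0,\eta)}{2T_0}.
\]
These functions are uniformly bounded and Lipschitz, and $M_k\ge0$ is non-decreasing in $k$. On $[-T_k,T_k]$, both $u(\cdot,\eta)$ and $v(\cdot,\eta)$ lie between their common chord and that chord plus $M_k$. We also use the following consequence of concavity. If $\psi\ge0$ is concave on $[-T_{k+1},T_{k+1}]$, or on $[-1,1]$, then
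\begin{equation}\label{eq:H}
\max\psi\le C2^k\psi(t)\qquad(|t|\le T_k).
\end{equation}

\subsection*{Degenerate slopes}

Let $Z$ be the closed set of $\eta$ with $M_\infty(\eta)=0$ and $h(t,\eta)=0$ for all $t_1\le|t|\le1$. For $\eta\in Z$, the function $u(\cdot,\eta)=v(\cdot,\eta)$ is affine on $[-1,1]$. So the maximizers defining $u(t,\eta)$, $|t|\le1$, form a convex set on which $f$ is affine. At the points of this set in $E$, the Hessian vanishes in two independent directions. So $D^2f=0$ there, and then $D^3f=0$ because $D^2f\ge0$. Call $\eta\in Z$ \emph{quartic} if $D^mf\ne0$ at one of these points. This requires $m=4$, and the convex set must be a segment.

\begin{lem}\label{lem:quartic}
Let $\eta_0$ be quartic. Then $F$ is $C^4$ near the points of slope $\eta_0$. For $\eta\ne\eta_0$ near $\eta_0$,
\[
0<h(t,\eta)\le C2^kh(t',\eta)\qquad(t_1\le|t|\le T_k,\ \ t_1\le|t'|\le1,\ \ k\ge0),
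\]
and $M_\infty(\eta)=o(h(t',\eta)^{3/2})$ as $\eta\to\eta_0$, uniformly in $t'$.
\end{lem}

\begin{proof}
Our constructions commute with shears and translations in $y$ and with subtracting affine functions. So we may assume that $\eta_0=0$ and that $f\ge0$ vanishes on the segment $y=0$. Along it, in $E$, the only fourth derivative that can be non-zero is $f_{yyyy}=:24a(t)$. As $\eta\to0$, we have $u(t,\eta)|\eta|^{-4/3}\to c\,a(t)^{-1/3}\in(0,\infty]$. By \eqref{eq:H}, $a$ is positive everywhere, and $a(t)^{1/3}\le C2^ka(t')^{1/3}$. Now $h\sim c\,a^{1/3}|\eta|^{2/3}$ uniformly, and $M_\infty=O(|\eta|^{4/3})$ by \eqref{eq:H}. This gives the estimates.

As $r\to0$, the function $r^{-4}f(t_0+rt,ry)$ tends to $a(t_0)y^4$, locally in $C^4$ and uniformly for $t_1\le|t_0|\le1$. So $r^{-4}u(t_0+rt,r^3\eta)$ tends to $c\,a(t_0)^{-1/3}|\eta|^{4/3}$ in the same sense, away from $\eta=0$. By \eqref{eq:v}, the same is true of $v$ for all $|t_0|\le1$, with another continuous positive coefficient. Conjugating back, $r^{-4}F(t_0+rt,ry)\to\tilde a(t_0)y^4$ in $C^4$ away from $y=0$, with $\tilde a$ continuous. So the derivatives of $F$ up to order four extend continuously to $y=0$.
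\end{proof}

Quartic slopes are thus isolated in $Z$, and the remaining set $Z_0\subset Z$ is closed. Put $\delta(\eta):=\min\{1,\operatorname{dist}(\eta,Z_0)\}$. On $E$, the function $D^mf$ is continuous, has compact support, and vanishes where $f_y\in Z_0$. So there is a continuous increasing concave $\Omega$ on $[0,1]$, with $\Omega(0)=0$, such that
\[
|D^mf|\le\omega(f_y)\ \text{ on }E,\qquad\text{where }\ \omega:=\Omega\circ\delta .
\]
Define $s(t,\eta):=(h^{m-1}/\omega)^{1/(m-2)}$, with $s:=0$ on $Z_0$.

\begin{lem}\label{lem:lip}
For $t_1\le|t|\le1$, the function $s(t,\cdot)$ is $C$-Lipschitz and at most $C\delta$.
\end{lem}

\begin{proof}
Let $\gamma:=(m-1)/(m-2)$. It is enough to show that $|\partial_\eta h^\gamma|\le C\omega^{1/(m-2)}$ where $h>0$. Indeed, integrating from the nearest point of $Z_0$ then gives $s\le C\delta$ (which is trivial where $\delta=1$), and the Lipschitz bound follows from $|\omega'|\le\omega/\delta$. Now $\partial_\eta h^\gamma=\gamma h^{\gamma-2}f_{yyy}$, which settles $m=3$.

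For $m=4$, we need $\beta^2\le4\omega h$, where $\beta:=|f_{yyy}|$. If $\delta=1$, then $|f_{yyyy}|\le\omega$ everywhere, and this is Glaeser's inequality. Otherwise, let $f_y(t,y_0)$ be a point of $Z_0$ nearest to $\eta=f_y(t,y)$. Between $y$ and $y_0$ we have $|f_{yyyy}|\le\omega$, so $|y-y_0|\ge\beta/\omega$. If $f_{yy}$ initially decreases toward $y_0$, a step of length $\beta/\omega$ gives $0\le h-\beta^2/(2\omega)$. If not, then $f_{yy}\ge h$ along that step, so $h\beta/\omega\le\delta$. In that case, take a step of length $\beta/(2\omega)$ the other way. As long as $f_{yy}\le h$, the slope has moved by at most $\delta/2$, so $|f_{yyyy}|\le2\omega$ and $f_{yy}$ keeps decreasing. Hence $0\le h-\beta^2/(4\omega)$.
\end{proof}

\subsection*{Scales}

Put
\[
\sigma_k:=M_k+\max_{t_1\le|t|\le T_k}s(t,\cdot),\qquad s_*:=\min_{t_1\le|t|\le t_2}s(t,\cdot).
\]
Fix $L\ge1$ such that all $\sigma_k$ and $s(t,\cdot)$ are $(L/2)$-Lipschitz and at most $L\delta/2$. A \emph{scale} is an $L$-Lipschitz function $\sigma(\eta)$ with $0\le\sigma\le L\delta$. It determines a length and a height,
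\[
\rho:=(\sigma/\omega)^{1/(m-1)}\le C,\qquad w:=\sigma\rho=\omega\rho^m,
\]
both taken to be zero where $\sigma=0$. For $\sigma_k$, we write $\rho_k$ and $w_k$. The \emph{window} of $\eta$ is the closed interval of radius $\sigma(\eta)/(100L)$ about $\eta$. On it, each of $\sigma,\omega,\rho,w$ varies by a factor less than $2$. If $\sigma\ge\sigma_k$, then $h\le\sigma/\rho$ for $t_1\le|t|\le T_k$.

Let $x$ have slope $\eta$, with $\sigma(\eta)>0$. A function $G$ is \emph{$(\sigma,K)$-good at $x$} if it is $C^m$ near $x$ and
\[
|\nabla G(x)-(\tau(\eta),\eta)|\le K\sigma,\qquad|D^jG(x)|\le Kw\rho^{-j}\quad(2\le j\le m).
\]
Enlarging $\sigma$ weakens this condition. Here and below, a function of the slope is evaluated at a point $x$ through $\eta(x)$.

\begin{lem}\label{lem:good}
Let $\sigma$ be a scale, and let $x=(t,y)$ with $|t|\le T_k$.
\begin{itemize}
\item[(i)] Suppose that $\sigma\ge\sigma_k$ and $\eta y-F(x)\ge v(t,\eta)-\lambda w(\eta)$, with $0\le\lambda\le c$. Then $|\eta(x)-\eta|\le C\sqrt\lambda\,\sigma(\eta)$.
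\item[(ii)] If $\sigma\ge\sigma_{k+1}$, $|t|\ge t_2$ and $\sigma>0$ at $x$, then $F$ is $(\sigma,C2^k)$-good at $x$.
\item[(iii)] If $\sigma\ge\sigma_1$, $|t|\le t_2$ and $s_*\ge c_0\sigma/2>0$ at $x$, then $F$ is $(\sigma,C)$-good at $x$, with $C$ depending on $c_0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The strictly convex function $\eta'\mapsto v(t,\eta')-\eta'y+F(x)$ has minimum $0$ at $\eta(x)$. On the window of $\eta$, its distributional second derivative is at least $c\rho/\sigma$. So its value at $\eta$ is at least $cw\min\{1,|\eta-\eta(x)|^2/\sigma^2\}$. If $\sigma(\eta)=0$, strict convexity gives $\eta(x)=\eta$.

(ii) We prove the bounds for $f$ at every point with $t_1\le|t|\le T_k$, taking $\eta:=f_y(x)$. Concavity of $u$ gives $|f_t-\tau|\le C2^kM_{k+1}$, which is the gradient bound. Let $P$ be the tangent plane at $x$. Since $h\le C\sigma/\rho$ on the window, we have $f-P\le Cw$ at $(t,y\pm c\rho)$. Choose $x'=(t',y')$ in the same component of $\{t_1\le|t|\le T_k\}$, with $|t'-t|\ge c$ and $f_y(x')=\eta$. Then $|x'-x|\le C$, and
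\[
(f-P)(x')=u(t,\eta)+u_t(t,\eta)(t'-t)-u(t',\eta)\le C2^k\sigma .
\]
By convexity, $0\le f-P\le C2^kw$ on the triangle with vertices $(t,y\pm c\rho)$ and $x+c\rho(x'-x)$. Shrink this triangle by half about $x$. On the smaller triangle, convexity gives $|f_y-\eta|\le C2^k\sigma\le C2^k\delta$, and hence $|D^mf|\le C2^k\omega(\eta)$. So the Taylor polynomial of $f-P$ at $x$ of degree $m-1$ is bounded there by $C2^kw$. The triangle has size comparable to $\rho$ and angles bounded below, so equivalence of norms on polynomials gives $|D^jf(x)|\le C2^kw\rho^{-j}$.

(iii) Where $f_{yy}>0$, the derivatives of $u$ of orders $2,\dots,m$ are universal polynomials in $1/f_{yy}$ and the derivatives of $f$ of those orders. These formulas respect the rescaling of $(t,y,\eta,f)$ by $(\rho,\rho,\sigma,w)$. For $t_1\le|t'|\le t_2$, the value $h(t',\eta)$ is comparable to $\sigma/\rho$. So the proof of (ii) gives, at $(t',\eta)$,
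\begin{equation}\label{eq:sym}
|\partial_t^i\partial_\eta^ju|\le Cw\rho^{-i}\sigma^{-j}\quad(2\le i+j\le m),\qquad u_{\eta\eta}\ge cw\sigma^{-2}.
\end{equation}
We claim that $v$ satisfies \eqref{eq:sym} at $(t,\eta)$. By \eqref{eq:v}, $\partial_t^i\partial_\eta^jv$ is a sum of integrals of $\partial_t^{i'}\partial_\eta^ju(t',\eta)$, $i'\le i$, against measures of bounded mass. As $\rho\le C$, only the terms with $i'+j\le1$ need attention. The averaging fixes affine functions of $t$. For $j=0$, subtract the chord of $u(\cdot,\eta)$ over $[-T_0,T_0]$; those terms are then $O(M_0)=O(\sigma)$. For $j=1$, subtract a constant from $u_\eta(\cdot,\eta)$; they are then $O(1)$. Both bounds suffice, which proves the claim. The same universal formulas now give the bounds on $D^jF$. Finally, $|F_t-\tau|\le CM_0$ by concavity of $v$.
\end{proof}

\begin{lem}\label{lem:dich}
With $\theta_k:=c\,4^{-k}$ for a small $c$, at every slope either $s_*\ge\theta_k\sigma_k$ or $M_{k+1}\ge\theta_k^2w_k$.
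\end{lem}

\begin{proof}
Drop the subscript $k$ from $\theta,\sigma,\rho,w$, and assume that $s_*<\theta\sigma$. If $M_k\ge\sigma/2$, we are done, because $\rho\le C$. Otherwise $s(\bar t,\eta)\ge\sigma/2$ for some $t_1\le|\bar t|\le T_k$. Put
\[
\Delta(t):=u(t,\eta+\theta\sigma)+u(t,\eta-\theta\sigma)-2u(t,\eta)\ge0 .
\]
On the window, $h(\bar t,\cdot)\ge c\sigma/\rho$, so $\Delta(\bar t)\le C\theta^2w$. At a $t$ attaining $s_*$, Lemma~\ref{lem:lip} gives $h(t,\cdot)\le C\theta^{1/2}\sigma/\rho$ within $\theta\sigma$ of $\eta$, so $\Delta(t)\ge c\theta^{3/2}w$. Replacing $u(\cdot,\eta)$ by its chord over $[-T_{k+1},T_{k+1}]$ turns $\Delta$ into a concave function between $\Delta$ and $\Delta+2M_{k+1}$. By \eqref{eq:H},
\[
c\theta^{3/2}w\le C2^k(\theta^2w+M_{k+1}).
\]
This gives $M_{k+1}\ge\theta^2w$ when $4^k\theta$ is small enough.
\end{proof}

\subsection*{Caps with bounds}

The \emph{excess} of a concave function on an interval is its greatest height above its chord.

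\begin{lem}\label{lem:cut}
There is an $\eps_0>0$ with the following property. Let $\sigma\ge\sigma_k$ be a scale, and let $I$ be a closed interval with $[-t_3,t_3]\subset I\subset[-T_k,T_k]$. Let $\hat F$ be convex, with $F\le\hat F\le F+\eps_0w$ and partial conjugate $\hat v$. Let $0<b\le\eps_0$, and let $X$ be a set of slopes at which $\sigma>0$ and $\hat v(\cdot,\eta)$ has excess at least $bw$ on $I$. Then there are a convex $G$ and a family of windows centered in $X$, accumulating only at zeros of $\sigma$ in $\overline X$, such that:
\begin{itemize}
\item[(a)] $\hat F\le G\le\hat F+bw$, and $G(x)=\hat F(x)$ unless $t\in I$ and $\eta(x)$ is in one of the windows;
\item[(b)] if $|t|\le t_2$ and $\hat F$ has a subgradient at $x$ with $y$-component in $X$, then $G\ge\hat F+cbw$ at $x$, and $G$ is $(\sigma,Cb^{-C})$-good at $x$;
\item[(c)] where $\hat F$ is $(\sigma,K)$-good, with $K\ge1$, the function $G$ is $(\sigma,C(K/b)^C)$-good.
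\end{itemize}
\end{lem}

\begin{proof}
Note that $v-\eps_0w\le\hat v\le v$. Choose a maximal family of $\eta_j\in X$ whose windows, shrunk by a factor $10$, are disjoint. The half-size windows cover $X$. The full windows have bounded overlap and accumulate only as stated. Let $e_j:=cbw(\eta_j)$, with $c$ small.

Let $(-p,\eta)$ be a subgradient of $\hat F$ at $x_0=(t_0,y_0)$, where $|t_0|\le t_2$ and $\eta\in X$ lies in the $j$th half-size window. The line $\hat v(t_0,\eta)+p(t-t_0)$ lies above $\hat v(\cdot,\eta)$. It does so by at least $bw$ at one end of $I$, say the right end. Put
\[
\lambda(t):=\hat v(t_0,\eta)+p(t-t_0)-e_j-2e_j\frac{t-t_0}{t_3-t_2},\qquad\ell(t,y):=\eta y-\lambda(t).
\]
Then $\lambda\ge\hat v+e_j$ at both ends of $I$, and so, by concavity, outside $I$. Hence
\[
\ell(x_0)=\hat F(x_0)+e_j,\qquad\ell\le\hat F+Ce_j,\qquad\ell\le\hat F-e_j\ \text{ for }t\notin I .
\]
Also $|p+\tau(\eta)|\le C(M_0+\eps_0w)$ by concavity, so $\nabla\ell$ is within $C\sigma$ of $(\tau(\eta_j),\eta_j)$. If $\ell(x)>\hat F(x)-e_j$, then $t\in I$ and $\eta y-F(x)\ge v(t,\eta)-2\eps_0w$. By Lemma~\ref{lem:good}(i), for small $\eps_0$ this puts $\eta(x)$ in the $j$th window.

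Let $G_j$ be the supremum of all such planes for the index $j$, convolved with an even mollifier of radius $cb\rho$. For small $c$, the convolution raises the supremum by at most $e_j/4$. Moreover $|D^iG_j|\le C\sigma(b\rho)^{1-i}$ for $2\le i\le m$. Put
\[
G:=\mathbb E\,\sup_j\,\max\{\hat F,\ G_j+e_j\xi_j\},
\]
or $G:=\hat F$ if $X$ is empty. The $j$th term can exceed $\hat F$ only where $t\in I$ and $\eta(x)$ is in the $j$th window. This gives (a). Near any point where $\sigma>0$, the function $G$ is a regularized maximum of $\hat F$ and boundedly many $G_j$, with widths comparable to $bw$. The $i$th derivatives of $\rmax$ are then $O((bw)^{1-i})$. Subtracting a common linear function and applying the chain rule gives (c). In case (b), some $G_j\ge\hat F+e_j$ at $x$, so $\hat F$ can be deleted near $x$, and the same estimate applies.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:strip} for $m=3,4$}

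We use the following elementary fact twice.
\begin{quote}
$(*)$ If a continuous function vanishes on a closed set $Y$, is $C^1$ off $Y$, and has gradient tending to zero at $Y$, then it is $C^1$, with zero gradient on $Y$.
\end{quote}

\emph{Step 1: a single scale.} For a large $\Lambda>16$, to be fixed in Step 2, define $\sigma$ through its height
\[
w:=\sum_{k\ge1}\Lambda^{1-k}w_k .
\]
Thus $\sigma$ is a weighted $\ell^{m/(m-1)}$ norm of the $\sigma_k$. It is a scale, it satisfies $\sigma\ge\sigma_1$, and it vanishes exactly on $Z$. Call $k\ge1$ \emph{relevant} at $\eta$ if
\[
w_{k+2}\le4\Lambda^2w_k\qquad\text{and}\qquad\Lambda^{1-k}w_k\ge2^{-k-2}w .
\]
The terms that fail the first condition contribute at most $w/4$ to the sum, and so do those that fail the second. So the relevant terms contribute at least $w/2$. For relevant $k$, the second condition gives $\sigma_k\ge4^{k-1}\sigma/8$.

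Call $\eta$ \emph{irregular} if $s_*<c_0\sigma$. For a small $c_0$, independent of $\Lambda$, Lemma~\ref{lem:dich} shows that
\begin{equation}\label{eq:room}
M_{k+1}\ge\theta_k^2w_k\qquad\text{whenever $\eta$ is irregular and $k$ is relevant.}
\end{equation}
Near a quartic slope, Lemma~\ref{lem:quartic} gives $\sigma_k\le C2^{3k/2}s_*$ for all $k$, and hence $\sigma\le Cs_*$. So for small $c_0$, each quartic slope has a neighborhood free of irregular slopes. All windows used below have irregular centers, and radii at most $1/100$ of the distance from the center to $Z$. So they all avoid a smaller neighborhood of each quartic slope.

\emph{Step 2: the first round of caps.} Let $I_k^+:=[-t_3,T_{k+1}]$ and $I_k^-:=[-T_{k+1},t_3]$. Since $v=u$ at $t_2$, the excess of $v(\cdot,\eta)$ on $[-T_{k+1},T_{k+1}]$ is at least $cM_{k+1}$. The two intervals overlap in $[-t_3,t_3]$, so the same holds on one of them, with a smaller $c$. By \eqref{eq:room}, the irregular slopes at which $k$ is relevant form the union of two sets $X_k^\pm$, on which the excess on $I_k^\pm$ is at least $b_kw_{k+2}$. Here $b_k:=c\Lambda^{-2}16^{-k}$.

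Apply Lemma~\ref{lem:cut} to $\hat F=F$, with the data $\sigma_{k+2},I_k^\pm,b_k,X_k^\pm$. Write the result as $F+P_k^\pm$. On the windows used, we have $\sigma\le C\sigma_{k+2}$, by relevance and the Lipschitz bound. In particular, they accumulate only at $Z_0$. Let $U$ be the open set of points at which $\sigma>0$ and either $|t|>t_2$ or $s_*>c_0\sigma/2$. By Lemma~\ref{lem:good}(ii) and (iii), $F$ is $(\sigma_{k+2},C2^k)$-good at the points of $U$ with $t\in I_k^\pm$ and slope in a window. Hence
\begin{equation}\label{eq:P}
|D^jP_k^\pm|\le C\Lambda^C2^{Ck}\,w_{k+2}\,\rho_{k+2}^{-j}\qquad\text{on }U\quad(0\le j\le m).
\end{equation}
For a small $\eps>0$, put $\kappa_k:=\eps\Lambda^{1-k}/b_k$ and
\[
F_\pm:=F+\sum_{k\ge1}\kappa_kP_k^\pm,\qquad\hat F:=\tfrac13(F+F_++F_-).
\]
We have $\sum\kappa_k\le1$ for small $\eps$, so these functions are convex. By Lemma~\ref{lem:cut}(a), $0\le F_\pm-F\le\eps\Lambda^2w$. By Lemma~\ref{lem:cut}(b), summed over the relevant $k$,
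\begin{equation}\label{eq:lift}
(F_+-F)+(F_--F)\ge c\eps w\qquad\text{at points of irregular slope with }|t|\le t_2 .
\end{equation}

For $j\ge1$, the inequality $w_{k+2}\le\Lambda^{k+1}w$ gives $w_{k+2}\rho_{k+2}^{-j}\le\Lambda^{3(k+1)/4}w\rho^{-j}$. So by \eqref{eq:P},
\[
|\kappa_kD^jP_k^\pm|\le C\Lambda^C\,2^{Ck}\Lambda^{-k/4}\,w\rho^{-j}\qquad\text{on }U\quad(1\le j\le m).
\]
Fix $\Lambda$ so large that this is summable in $k$; from now on, constants may depend on $\Lambda$. Then $\hat F$ is $(\sigma,C)$-good on $U\cap\{|t|<T_0\}$.

The right side of \eqref{eq:P} is also at most $C2^{Ck}\omega$, which tends to zero at $Z_0$. By $(*)$, each $P_k^\pm$ is $C^m$ on $\{|t|>t_2\}$, with norm at most $C2^{Ck}$. Our choice of $\Lambda$ makes these norms summable against $\kappa_k$. So $\hat F$ is $C^m$ for $|t|>t_2$, and it equals $f$ for $|t|\ge1$.

\emph{Step 3: the room has moved inward.} Let $I:=[-t_4,t_4]$ and $X:=\{s_*<\frac34c_0\sigma\}$. We claim that for $\eta\in X$, the excess $e$ of $\hat v(\cdot,\eta)$ on $I$ is at least $c\eps w$. We may assume that $e\le\eps w$. Join maximizers of $\eta y-\hat F$ on the lines $t=\pm t_4$ by a segment. Along it,
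\[
\hat v(t,\eta)-e\le\eta y-\hat F\le\hat v(t,\eta),
\]
and $\hat F$ is within $e$ of its chord. By Lemma~\ref{lem:good}(i), the midpoint $x_0$ has slope within $C\sqrt\eps\,\sigma$ of $\eta$. For small $\eps$, this slope is irregular, so \eqref{eq:lift} holds at $x_0$.

On the other hand, each of the convex functions $F,F_+,F_-$ is within $3e$ of its chord on the segment. So $F_+-F$ is within $3e$ of an affine function there. It vanishes for $t\le-t_3$, and hence is at most $Ce$ at $x_0$. The same is true of $F_--F$, which vanishes for $t\ge t_3$. This proves the claim.

\emph{Step 4: the second round of caps.} Fix a small $\eps$, and apply Lemma~\ref{lem:cut} to $\hat F$, with the data $\sigma,I,X$ and $b=c\eps$. Call the result $g$. It is convex, and $f\le F\le g\le F+Cw$. It equals $\hat F$ for $|t|>t_4$. So it remains to prove that $g$ is $C^m$ on $\{|t|<T_0\}$.

In this strip, $g$ is $(\sigma,C)$-good at every point $x$ with $\eta(x)\notin Z$. On $U$, this is Lemma~\ref{lem:cut}(c). Off $U$, we have $|t|\le t_2$ and $s_*\le c_0\sigma/2$. By Lemma~\ref{lem:good}(i), the $y$-component of any subgradient of $\hat F$ at $x$ is within $C\sqrt\eps\,\sigma$ of $\eta(x)$. So it lies in $X$, and Lemma~\ref{lem:cut}(b) applies. Near a point of quartic slope, $g=F$ is $C^m$ by Lemma~\ref{lem:quartic}. Thus $g$ is $C^m$ off the closed set $Y:=\{x:\eta(x)\in Z_0\}$, and there
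\begin{equation}\label{eq:final}
|\nabla g-(\tau(\eta),\eta)|\le C\delta,\qquad|D^jg|\le C\omega\quad(2\le j\le m).
\end{equation}

Finally, let $x\in Y$ have slope $\eta$. Since $v(\cdot,\eta)$ is affine, $F$ is differentiable at $x$, with gradient $(\tau(\eta),\eta)$. The points of slope $\eta$ with $|t|\le1$ form a convex set that meets every vertical line. So each $x'$ near $x$ is within vertical distance $C|x'-x|$ of this set. As $h(t,\eta')\to0$ uniformly when $\eta'\to\eta$, the modulus of strong convexity of $v(t,\cdot)$ near $\eta$ tends to infinity. It follows that
\[
\eta(x')-\eta=o(|x'-x|).
\]
Since $0\le g-F\le C\delta$, the function $g$ is differentiable at $x$ with the same gradient as $F$. So the first bound in \eqref{eq:final} holds on $Y$ as well, and it gives $\nabla g(x')-\nabla g(x)=o(|x'-x|)$. Hence $D^2g$ exists and vanishes on $Y$. The second bound in \eqref{eq:final} shows that $D^2g$ is continuous and, by repeated use of $(*)$, that $g$ is $C^m$. \qed

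\end{document}
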